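\documentclass[preprint]{elsarticle}

\usepackage[lined,linesnumbered,noend]{algorithm2e}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\begin{frontmatter}

\title{Dynamic Control of Probabilistic Simple Temporal Networks: PSPACE-Completeness and a Polynomial-Time Approximation for Very Low Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic Simple Temporal Networks describe plans whose activity durations are independent random variables. The basic question about such a network is how small the risk of violating a constraint can be made by a scheduler that reacts to what it observes. For explicitly tabulated integer durations, we prove that deciding whether risk $\Delta$ is achievable is PSPACE-complete for every fixed rational $0<\Delta<1$, and that it stays hard under a constant gap. We then show that the tractability of worst-case dynamic controllability nevertheless extends, approximately, to very small positive risk. For a network with $n$ timepoints, horizon $H$, and integer durations, we give a randomized algorithm, polynomial in the input size and in $1/\delta$, whose strategy has expected risk at most $\delta+(nL/\delta)^{O(L)}\,\OPT$. Here $L=O(\log(nH/\delta))$, and $\OPT$ is the risk of the best dynamic strategy. The algorithm needs only samples of the durations. When the horizon is polynomial, a sufficiently small optimal risk of the form $n^{-\Theta(\log n)}$ therefore allows inverse-polynomial risk to be achieved efficiently. If simple disjunctions are allowed, no such algorithm exists unless PSPACE $=$ BPP.
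\end{abstract}

\end{frontmatter}

\section{Introduction}

A modeler who needs a schedule that adapts during execution has few efficient options. Dynamic controllability of a Simple Temporal Network with Uncertainty (STNU) can be checked in cubic time \cite{morris14}, but Bhargava and Williams showed that adding conditions or disjunctions makes the problem PSPACE-complete \cite{bw19}. The STNU itself is often too pessimistic, since it rejects a plan on account of a single combination of durations, however unlikely that combination is. Probabilistic Simple Temporal Networks (PSTNs) address this by giving each duration a distribution and asking for a strategy whose probability of failure, or \textit{risk}, is small \cite{tsamardinos02,fang14}.

Many algorithms have been proposed for executing PSTNs dynamically \cite{cui15,gao20,wang22,hunsberger24}. Bhargava and Williams left these networks for future work, and to our knowledge two basic questions about them have stayed open. How hard is it to decide whether a given risk can be achieved? And can an efficient algorithm exploit a very safe strategy whenever one exists, even if that strategy is not safe on any likely product of intervals?

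This paper addresses both questions for independent durations; Table~\ref{tab:results} summarizes the results. For tabulated integer durations, the decision problem is PSPACE-complete at every rational risk bound strictly between 0 and 1, although the network has no conditions and no disjunctive requirements (Theorem~\ref{thm:complete}). Our main contribution is a positive answer to the second question. Suppose that the network has $n$ timepoints, integer durations, and horizon $H$, and that its best dynamic strategy has risk $\OPT$. In time polynomial in the input size and in $1/\delta$, a randomized algorithm finds a strategy of expected risk at most
$$\delta+(nL/\delta)^{O(L)}\cdot\OPT,\qquad L=O(\log(nH/\delta))$$
(Theorem~\ref{thm:main}). The factor is quasi-polynomial when $H$ and $1/\delta$ are polynomial, even though execution may involve linearly many rounds of observation. Nothing is assumed about the shapes of the distributions. Real-valued durations are also covered, provided that constraints may be missed by a small tolerance. The guarantee depends on the constraints being simple: with simple disjunctions, it is PSPACE-hard to tell risk zero from risk exponentially close to one.

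\begin{table}[tb]
\centering\small
\begin{tabular}{p{0.40\textwidth}ll}
\hline
Question & Simple constraints & Simple disjunctions\\
\hline
Worst-case dynamic controllability & P \cite{morris14} & PSPACE-c.\ \cite{bw19}\\[3pt]
$\OPT\le n^{-\kappa\log n}$ or $\OPT\ge 1/2$? (polynomial horizon, $\kappa$ a large constant) & \textbf{BPP} & \textbf{PSPACE-hard}\\[3pt]
$\OPT\le\Delta$? (fixed $0<\Delta<1$) & \textbf{PSPACE-c.} & \textbf{PSPACE-c.}\\
\hline
\end{tabular}
\caption{Bold entries are proved here, for independent, tabulated integer durations. The middle row is a promise problem, and ``c.'' stands for complete.}
\label{tab:results}
\end{table}

We do not consider correlated durations, hidden timepoints, or multiple agents.

\section{Background}

We first recall the worst-case models, then define PSTNs and review what is known about them. We end with the complexity result on which our reductions rest.

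\subsection{Networks with Temporal Uncertainty}

A Simple Temporal Network is a set of timepoints with bounds on their pairwise differences \cite{dechter91}. An STNU splits the timepoints into \textit{executable} ones, which the scheduler sets, and \textit{contingent} ones, which follow an executable timepoint after a duration that nature picks from an interval \cite{vidal99}. It is \textit{dynamically controllable} if a scheduler that sees only the past can always satisfy the requirements. A \textit{simple disjunction} confines one difference of timepoints to a union of intervals.

Polynomial-time algorithms for STNUs derive constraints that every successful strategy must obey, and continue until nothing new follows \cite{morris01,morris14}. Among these are the \textit{waits} of Morris, Muscettola, and Vidal, which hold back a timepoint until either a contingent timepoint occurs or a timer runs out. We will use waits as well.

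\subsection{Probabilistic Networks}

\begin{defn}
\textbf{PSTN} (after \cite{tsamardinos02,fang14})\\
A PSTN is a tuple $\langle X_e,X_c,R,\mu,H\rangle$ where:
\begin{itemize}
\item $X_e$ is a set of executable timepoints, including a reference point $Z$
\item $X_c$ is a set of contingent timepoints, and each $C\in X_c$ is \textit{activated} by some $a(C)\in X_e$
\item $R$ is a set of requirements $Q\ge P+c$, with $P,Q\in X_e\cup X_c$ and $c\in\mathbb Z$
\item $\mu$ is a product distribution over \textit{scenarios} $\omega$, each of which gives every $C\in X_c$ a positive integer duration $\omega_C=C-a(C)$
\item $H$ is an integer horizon, and $R$ includes $0\le X-Z\le H$ for all $X\in X_e$
\end{itemize}
\end{defn}

We write $n\ge2$ for the number of timepoints. Numbers are in binary, so integer time corresponds to the fixed precision assumed in \cite{bw19}. A PSTN is \textit{tabulated} if each duration is given by a list of values with rational probabilities.

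\begin{defn}
\textbf{Strategy and risk}\\
At each time $t=0,\dots,H$, a \textit{strategy} learns which contingent timepoints occur at $t$ and then executes a set of timepoints, chosen as a function of the history. It executes $Z$ at time 0 and every executable timepoint exactly once. Its \textit{risk} is the probability that some requirement is violated, and $\OPT$ is the least risk of any strategy.
\end{defn}

Randomization cannot lower the risk, since the random bits can be fixed in the best way. Neither can acting at non-integer times. Rounding all times down preserves the requirements and the durations, and by time $t$ the rounded execution has revealed everything that the original one reveals before $t+1$.

The usual way to execute a PSTN is to choose an interval for each duration so that the resulting STNU is dynamically controllable \cite{cui15,gao20,wang22,hunsberger24}. The risk is then at most the probability that some duration leaves its interval. This bound can be far from $\OPT$. Consider $k$ consecutive tasks, each lasting 1 or 2 with equal probability, with an overall deadline of $7k/4$. Hoeffding's inequality gives $\OPT\le e^{-k/8}$. A controllable STNU must fix at least $k/4$ of the durations at 1, so the best risk it certifies is at least $1-2^{-k/4}$.

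Other work estimates the probability of success from the conflicts of an STNU \cite{akmal20} or evaluates a fixed dispatching rule \cite{saintguillain21}. General sampling methods for sequential decisions take time exponential in the number of stages \cite{kearns02}. On the side of lower bounds, Hagstrom's theorem on PERT networks implies that computing $\OPT$ exactly is \#P-hard \cite{hagstrom88}. In those networks it is optimal to start everything as early as possible, so $\OPT$ can be estimated by simulation. The hardness we prove comes from the scheduler's choices and survives approximation.

\subsection{Games against Nature}

A \textit{stochastic formula} is a 3-CNF formula whose variables $x_1,x_2,\dots$ are set in order, some by a player who sees the earlier values and the others by fair coins \cite{papadimitriou85}. We use the theorem of Condon, Feigenbaum, Lund, and Shor on random debaters, in the form that it takes for stochastic satisfiability.

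\begin{theorem}[\cite{cfls97}]
\label{thm:cfls}
There is a rational constant $0<\gamma<1$ for which it is PSPACE-hard to distinguish stochastic formulas of the following two kinds. In a \emph{positive} formula, the player can satisfy all clauses whatever the coins do. In a \emph{negative} formula, the expected fraction of false clauses is at least $\gamma$ however the player plays.
\end{theorem}

\section{Complexity}

We prove the lower bounds first and match them with a polynomial-space algorithm. We then turn to networks of low risk, which take up most of the section.

\subsection{Hardness Results}

Both reductions represent the variables $x_1,\dots,x_v$ in the same way. The value of $x_j$ is $T_j-3j$ for a timepoint $T_j$. If the player owns $x_j$, then $T_j$ is executable and is required to lie in $[3j,3j+1]$. If $x_j$ is a coin, then $T_j$ is contingent, with duration 1 or 2 with equal probability, and its activation is required to be at time $3j-1$. When the scheduler chooses $x_j$, it thus knows exactly the coins of smaller index. We put $T_0=Z$, which represents a constant $x_0=0$. All variables are set before the time $E=3v+3$.

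\begin{lemma}
\label{lem:hard}
For every rational $0<\Delta<1$, it is PSPACE-hard to distinguish tabulated PSTNs with $\OPT\le\Delta$ from those with $\OPT\ge\Delta+\gamma\Delta(1-\Delta)/8$. This holds even if $H=O(n)$ and each duration takes two values from $\{1,2,3\}$.
\end{lemma}

\begin{proof}
Take a stochastic formula with $m$ clauses. We begin with the standard passage from 3SAT to cuts by way of not-all-equal constraints. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add a new variable $z$, set by the player after all the original variables, and form the triples $(\ell_1,\ell_2,z)$ and $(\neg z,\ell_3,x_0)$. Call a triple \textit{constant} if its three literals have the same value. If the clause is true, then $z=\neg(\ell_1\vee\ell_2)$ leaves neither triple constant. If it is false, then one of them is constant for each value of $z$. A constant triple contains three pairs of equal literals, and any other triple contains one.

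A \textit{test} $(j,k,s)$, with $s\in\{0,1\}$, is \textit{exposed} if $x_j-x_k\ge s$. Each of the $6m$ pairs of literals within a triple receives two tests. Let $x_j$ and $x_k$ be its variables. If the literals have the same sign, we use $(j,k,0)$ and $(k,j,0)$; two of these are exposed when the literals are equal, and one otherwise. If the signs differ, we use $(j,k,1)$ and $(k,j,1)$; one is exposed when the literals are equal, and none otherwise. The number of exposed tests is therefore
$$F=K+2\cdot(\text{number of constant triples}),$$
where $K$ is $2m$ plus the number of pairs with the same sign. In particular, $K\le 8m$.

Represent all the variables by timepoints as above. For each test $(j,k,s)$, add an executable $A$ that activates a contingent $C$. The duration is 3 with probability $\rho$ and 1 otherwise. Require
$$A=T_j+E-3j,\qquad C\le T_k+E-3k+2+s,$$
and set $H=E+1$. The second requirement says that $x_j+\omega_C\le x_k+2+s$. It fails exactly when the test is exposed and $\omega_C=3$.

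The windows and equalities can always be met, and missing one is certain failure, so we may restrict attention to strategies that meet them. These correspond to the player's strategies. The variables are fixed before any test is activated, so the risk is $1-\mathbb E[(1-\rho)^F]$.

Let $\Delta'=1-(1-\rho)^K$. For a positive formula, $\OPT=\Delta'$. For a negative formula, let $f$ be the fraction of false clauses. Then $F\ge K+2mf\ge K(1+f/4)$, and Bernoulli's inequality gives
$$(1-\rho)^F\le(1-\Delta')^{1+f/4}\le(1-\Delta')(1-\Delta'f/4).$$
Since $\mathbb E[f]\ge\gamma$, we get $\OPT\ge g(\Delta')$, where $g(x)=x+\gamma x(1-x)/4$.

Finally, let $\xi=\gamma\Delta(1-\Delta)/16$. As a function of $\rho$, the value $\Delta'$ is increasing and $K$-Lipschitz. Bisection therefore finds a $\rho$ with $O(\log(K/\xi))$ bits for which $\Delta-\xi\le\Delta'\le\Delta$. The slope of $g$ is at most 2, so $g(\Delta')\ge g(\Delta)-2\xi=\Delta+\gamma\Delta(1-\Delta)/8$.
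\end{proof}

With disjunctions the gap is much wider. The next reduction is a stochastic counterpart of the one in \cite{bw19}.

\begin{lemma}
\label{lem:disj}
If requirements may be simple disjunctions, it is PSPACE-hard to distinguish $\OPT=0$ from $\OPT\ge1-2^{-\sqrt n}$. This holds even if $H=O(n)$ and all durations are uniform on $\{1,2\}$.
\end{lemma}

\begin{proof}
Take $r$ disjoint copies of a stochastic formula, played one after another, and represent their variables as above. Set $H=E+4$. For each clause, add an executable $W$ with $W-Z\in\{E,E+2,E+4\}$. Suppose that literal number $h\in\{0,1,2\}$ of the clause is false when $x_j=e$. Add the simple disjunction $W-T_j\ne E+2h-3j-e$. By parity, it is violated exactly when $W=E+2h$ and $x_j=e$. Hence $W$ can be placed if and only if the clause is true.

A positive formula gives $\OPT=0$. For a negative formula, each copy is satisfied with probability at most $1-\gamma$ whatever happened before it, so $\OPT\ge1-(1-\gamma)^r$. The number $n$ is at most $r$ times a quantity linear in the size of the formula, so a polynomially large $r$ suffices.
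\end{proof}

\subsection{Completeness}

\begin{theorem}
\label{thm:complete}
For every rational $0<\Delta<1$, deciding whether a tabulated PSTN has $\OPT\le\Delta$ is PSPACE-complete. The same holds if simple disjunctions are allowed.
\end{theorem}

\begin{proof}
Hardness is Lemma~\ref{lem:hard}. For membership, we follow the event-by-event search of \cite{bw19} and sum over nature's moves. Consider a history $h$ that includes all observations up to its last time $t$. Let $\mathit{val}(h)$ be the largest total probability, over all ways of continuing, of the scenarios that agree with $h$ and end in success. If nothing is left to execute, we compute it by enumerating the scenarios.

Otherwise, a continuation names the timepoint $X$ and the time $t'\in[t,H]$ of its next execution, should nothing be observed first. The next history either records a nonempty set of contingent timepoints that are the first to occur, at some time in $(t,t']$, or records that none occurred and that $X$ was executed at $t'$. So $\mathit{val}(h)$ is the maximum over $(X,t')$ of the sum of $\mathit{val}$ over these histories. Each step records a new timepoint, so the recursion has depth at most $n$. All enumerations use polynomial space. All values lie in $[0,1]$ and have the product of the input denominators as a common denominator. Finally, $1-\OPT$ is the value of the history that contains only $Z$.
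\end{proof}

\subsection{Networks of Low Risk}

Fix $0<\delta<1$ and set
$$L=\left\lceil\log_2\frac{2n(H+1)}{\delta}\right\rceil,\qquad M=\left\lceil\frac{4n^2L}{\delta}\right\rceil.$$

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that takes $\delta$, the timepoints and requirements of a PSTN, and $2ML$ independent samples from $\mu$, and outputs a strategy whose expected risk is at most
$$\delta+(nM)^{2L}\cdot\OPT.$$
The time needed to construct the strategy, and the total computation needed to execute it, are polynomial in $1/\delta$ and in the bit size of the network and the samples.
\end{theorem}

The algorithm derives constraints in \textit{levels}. Each level records what the earlier ones imply in a batch of sampled scenarios. An optimal strategy obeys the derived constraints most of the time, but our bound on how often it does not grows by a polynomial factor at each level. We therefore cannot afford to propagate until nothing new follows, as one does for an STNU, and we stop after $L$ levels.

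The resulting network may tell the dispatcher both to delay a timepoint and to execute it at once. The dispatcher follows the instruction of lower level and breaks ties with one random bit per level. The heart of the proof is that, in a typical scenario, at most $n(H+1)$ of the $2^L$ choices of bits lead to failure.

\subsubsection{Deriving Constraints}

For an executable $X$, put $a(X)=X$ and $\omega_X=0$, so that every timepoint $V$ occurs at $a(V)+\omega_V$. We use two kinds of constraints. In a scenario $\omega$, each becomes an edge between executables, where an edge from $X$ to $Y$ of weight $w$ means $Y\ge X+w$.
\begin{itemize}
\item An \textit{ordinary} constraint $Q\ge P+c$ has \textit{tail} $P$ and \textit{head} $Q$. Its edge runs from $a(P)$ to $a(Q)$ and has weight $c+\omega_P-\omega_Q$.
\item A \textit{wait} $X\ge\min(C,a(C)+c)$, with $X\in X_e$, $C\in X_c$, and $c\ge0$, has tail $C$ and head $X$. Its edge runs from $a(C)$ to $X$ and has weight $\min(\omega_C,c)$.
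\end{itemize}
A scenario is \textit{consistent} with a set of constraints if this graph has no cycle of positive weight.

A \textit{route} is a nonempty sequence of constraints whose edges form a path through distinct executables $X_0,\dots,X_r$. Its tail is that of its first constraint, and its head is that of its last. We write $s_j(\omega)$ for the total weight of its first $j$ edges.

Let $N_0=R$. For $i=1,\dots,L$, we obtain $N_i$ from $N_{i-1}$ as follows.

Draw a first batch of $M$ scenarios. For each timepoint $V$, let $l_V$ and $u_V$ be the least and greatest values of $\omega_V$ in the batch. Write $\omega[V]$ for $\omega$ with $\omega_V$ replaced by $u_V$. For each executable $X$ and each timepoint $V$ with $a(V)\ne X$, define
$$B_{V,X}(\omega)=\max\Big(\min_{1\le j\le r}s_j(\omega[V])-u_V\Big),\qquad \Pi_{X,V}(\omega)=\max\big(s_r(\omega)+\omega_V\big).$$
The first maximum is over the routes of $N_{i-1}$ that have tail $V$ and end at $X$. The second is over the routes of $N_{i-1}$ that start at $X$, have head $V$, and satisfy $s_j(\omega)\ge0$ for all $j<r$. An empty maximum is $-\infty$. Both quantities are also set to $-\infty$ if $\omega$ is inconsistent with $N_{i-1}$.

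Now draw a second batch of $M$ scenarios. For each pair $X,V$, let $b$ and $\pi$ be the greatest values of $B_{V,X}$ and $\Pi_{X,V}$ in this batch. Add the following constraints \textit{of level $i$}, omitting those for which the relevant value is $-\infty$.
\begin{itemize}
\item[(R1)] $X\ge V+b$, if $V\in X_e$ and $b\ge0$, or if $V\in X_c$ and $b\ge1$.
\item[(R2)] $X\ge\min(V,\,a(V)+u_V+b)$, if $V\in X_c$ and $-u_V\le b\le0$.
\item[(D1)] $V\ge X+\min(\pi,0)$, if $V\in X_e$ or $\pi\le0$.
\item[(D2)] $a(V)\ge X+\min(\pi-l_V,0)$, if $V\in X_c$ and $\pi\ge1$.
\end{itemize}
We call the first two \textit{releases} and the last two \textit{deadlines}. Rules (R2) and (D2) are sampled analogues of the upper-case and lower-case reductions for STNUs \cite{morris01,morris14}.

All of this takes polynomial time. Positive cycles can be detected by Bellman--Ford. In their absence, deleting a cycle from a walk lowers none of the remaining prefix sums, so both maxima can be computed by $n$ rounds of relaxation in the graph with $a(V)$ removed. For $\Pi_{X,V}$, we propagate longest-path labels forward from $X$, discard negative labels, and then try each last edge. For $B_{V,X}$, we propagate backward from $f(X)=0$, using $f(Y)\gets\max(f(Y),\min(0,w+f(Y')))$ for each edge from $Y$ to $Y'$ of weight $w$, and then try each first edge. The numbers do not grow. Indeed, $b$ is at most the larger of 0 and the constant of the first constraint on its route, and $\pi$ is at least the smaller of 0 and the constant of the last. So no constant exceeds in absolute value the largest input constant or sampled duration.

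Call a scenario $\omega$ \textit{typical} if it is consistent with $N_L$ and, at every level and for all $V$ and $X$, it satisfies
\begin{equation}
\label{eq:typical}
l_V\le\omega_V\le u_V,\qquad B_{V,X}(\omega)\le b,\qquad \Pi_{X,V}(\omega)\le\pi.
\end{equation}
In a typical scenario, each level provides shortcuts for certain routes of the level below.

\begin{lemma}
\label{lem:shortcut}
Let $\omega$ be typical, let $1\le i\le L$, and consider a route of $N_{i-1}$ from $X_0$ to $X_r$, with weights taken in $\omega$.
\begin{itemize}
\item[(a)] If $s=\min_{1\le j\le r}s_j$ is nonnegative, then some release of level $i$ from $X_0$ to $X_r$ has weight at least $s$.
\item[(b)] If $s_j\ge0$ for all $j<r$, then some deadline of level $i$ from $X_0$ to $X_r$ has weight at least $\min(s_r,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $V$ be the tail. If $V$ is executable, then $0\le s\le b$ and (R1) applies. Suppose that $V$ is contingent. Raising $\omega_V$ to $u_V$ affects only the first edge and does not lower it, so $0\le s\le u_V+b$. If the first constraint is ordinary, every prefix sum rises by exactly $u_V-\omega_V$, so $s\le\omega_V+b$. If it is a wait, then $s\le s_1\le\omega_V$. In both cases $s\le\omega_V+\max(b,0)$. For $b\ge1$, rule (R1) gives weight $\omega_V+b\ge s$. For $b\le0$, rule (R2) applies and gives weight $\min(\omega_V,u_V+b)\ge s$.

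(b) Let $V$ be the head, so that $s_r\le\pi-\omega_V$. If $V$ is executable, (D1) gives weight $\min(\pi,0)$. If $V$ is contingent and $\pi\le0$, it gives weight $\pi-\omega_V$. Otherwise (D2) gives weight $\min(\pi-l_V,0)$, and $l_V\le\omega_V$. Each of these is at least $\min(s_r,0)$.
\end{proof}

\subsubsection{Most Scenarios Are Typical}

A derived constraint is justified by a route in a sampled scenario, but a strategy need not face the sampled durations. It may activate some of them early and violate the constraint only after seeing that they turned out well. We handle this by switching to the sample at the first moment at which the strategy reaches the relevant part of the route.

Fix an optimal strategy $\sigma$. Given scenarios $\omega,\omega'$ and an executable $Y$, let $y$ be the time at which $\sigma$ executes $Y$ in $\omega$. Let $J(\omega)$ be the set of contingent timepoints that it activates strictly before $y$. The \textit{splice of $\omega$ and $\omega'$ at $Y$} is the scenario that agrees with $\omega$ on $J(\omega)$ and with $\omega'$ elsewhere. It has two properties.
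\begin{itemize}
\item[(S1)] Under $\sigma$, a timepoint that happens by time $y$ in $\omega$ happens at the same time in the splice, and every other timepoint happens after $y$. This holds because durations are positive, so the replaced ones affect no observation up to time $y$.
\item[(S2)] If $\omega$ and $\omega'$ are independent draws from a product distribution, then the splice has that distribution. Indeed, (S1) shows that $J(\nu)=J(\omega)$ whenever $\nu$ agrees with $\omega$ on $J(\omega)$. Hence the splice equals a given $\nu$ exactly when $\omega$ agrees with $\nu$ on $J(\nu)$ and $\omega'$ agrees with $\nu$ elsewhere.
\end{itemize}

\begin{lemma}
\label{lem:typical}
Let $\omega$ be drawn from $\mu$ independently of the samples. The probability, over $\omega$ and the samples, that $\omega$ is not typical is at most $\delta/2+(nM)^{2L}\,\OPT$.
\end{lemma}

\begin{proof}
Each level has at most $2n^2$ nontrivial inequalities in \eqref{eq:typical}. Given the earlier batches, each inequality compares a fixed function of $\omega$ with its extreme value on $M$ independent samples. By symmetry, as in the scenario approach to optimization \cite{calafiore05}, it fails with probability at most $1/(M+1)$. These failures contribute at most $2n^2L/(M+1)\le\delta/2$.

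Let $\varepsilon_i$ be the probability that $\sigma$ violates $N_i$ in $\omega$, so that $\varepsilon_0=\OPT$. If $\sigma$ satisfies $N_L$ in $\omega$, then $\omega$ is consistent with $N_L$. It thus suffices to show that $\varepsilon_i\le(nM)^2\varepsilon_{i-1}$.

Define the \textit{variants} of $\omega$ at level $i$ as follows. One variant is $\omega$ itself. For the others, choose a sample $\omega'$ from the second batch and an executable $Y$. Optionally, choose also a contingent $C$ and a sample from the first batch, and overwrite the duration of $C$ in both $\omega$ and $\omega'$ by its value in that sample. Then take the splice at $Y$. The number of variants is $1+M|X_e|(1+M|X_c|)\le(nM)^2$. Given the earlier levels, each variant has distribution $\mu$. This follows from (S2), after conditioning on the overwriting value if there is one. So it remains to prove the following claim.

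\medskip
\noindent\textit{If $\sigma$ violates a constraint of level $i$ in $\omega$, then it violates $N_{i-1}$ in some variant.}
\medskip

Let $\omega'$ and $X_0,\dots,X_r$ be a sample and a route that attain the value $b$ or $\pi$ behind the violated constraint.

\textit{Rule (R1).} Here $X=X_r$, and $X<V+b$ in $\omega$. The first constraint of the route is ordinary, since a wait would make $V$ contingent and $b\le0$. Hence $N_{i-1}$ implies $X_j\ge V+b$, for all $j\ge1$, in any scenario that agrees with $\omega'$ on the durations activated by $X_1,\dots,X_r$. Let $Y$ be the earliest of $X_1,\dots,X_r$ in $\omega$, executed at time $y$. The splice at $Y$ is such a scenario. In $\omega$ we have $y<V+b$. By (S1), in the splice $V$ either keeps its time or happens after $y$. As $b\ge0$, we have $Y<V+b$ in the splice, so $N_{i-1}$ is violated there.

\textit{Rule (R2).} Write $A=a(V)$ and $c=u_V+b$, so that $0\le c\le u_V$. In $\omega$ we have $X<V$ and $X<A+c$. Overwrite the duration of $V$ by $u_V$. Both before and after this change $V$ occurs later than $X$ was executed, so the times of $A$ and $X$ do not change. Now $N_{i-1}$ implies $X_j\ge A+c$, for all $j\ge1$, in any scenario that gives $V$ duration $u_V$ and agrees with $\omega'$ on the durations activated by $X_1,\dots,X_r$. The argument for (R1) applies to the overwritten scenarios, with $A$ and $c$ in place of $V$ and $b$.

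\textit{Rule (D1).} Here $X=X_0$, and $V<X+\min(\pi,0)$ in $\omega$. In any scenario that agrees with $\omega'$ on the durations activated by $X_0,\dots,X_{r-1}$, the constraints $N_{i-1}$ imply
\begin{equation}
\label{eq:implied}
X_j\ge X\quad(j<r),\qquad V\ge X+\pi.
\end{equation}
Splice at the earliest $Y$ of $X_0,\dots,X_{r-1}$ in $\omega$, preferring $X$ in case of a tie. If $Y\ne X$, then $Y<X$ in the splice by (S1). If $Y=X$, then $X$ and the earlier timepoint $V$ keep their times, so $V<X+\pi$ in the splice. Either way \eqref{eq:implied} fails.

\textit{Rule (D2).} Write $A=a(V)$ and $c=\max(l_V-\pi,0)$, so that $0\le c<l_V$. In $\omega$ we have $X>A+c$. If $\omega_V>l_V$, overwrite it by $l_V$. This changes nothing up to time $A+c$, so we may assume that $X>A+c$ and $\omega_V\le l_V$. Choose $Y$ as for (D1). If $Y\ne X$, then \eqref{eq:implied} fails as before. If $Y=X$, then $A<X$, so the splice keeps $A$, $X$, and $\omega_V$. There $V\le A+l_V<X-c+l_V\le X+\pi$, and again \eqref{eq:implied} fails.
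\end{proof}

\subsubsection{Dispatching}

The strategy is Algorithm~\ref{alg:dispatch}, with bits $\beta_1,\dots,\beta_L$ chosen uniformly at random in advance. It keeps bounds $\lo(X)\le\hi(X)$ that record its past decisions. The two bounds coincide once $X$ is executed. While $X$ is \textit{pending} at time $t$, we have $\lo(X)\in\{t,t+1\}$ and $\hi(X)=\infty$. We set $\beta_\infty=0$.

\begin{algorithm}[tb]
\KwIn{The releases and deadlines of levels $1,\dots,L$; bits $\beta_1,\dots,\beta_L$}
$\lo(X)\gets0$ and $\hi(X)\gets\infty$ for all $X\in X_e$\;
execute $Z$ at time 0 and set $\hi(Z)\gets0$\;
\For{$t=0,\dots,H$}{
  observe the contingent timepoints that occur at $t$\;
  \For{each pending $X$, in a fixed order}{
    $p\gets$ the least level of a release from some $U$ to $X$ whose weight $w$ satisfies $\lo(U)+w>t$, or $\infty$ if there is none\;
    $q\gets$ the least level of a deadline from $X$ to some $W$ whose weight $w$ satisfies $t+w\ge\hi(W)$, or $\infty$ if there is none\;
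    \eIf{$p<q$, or $p=q$ and $\beta_p=1$}{
      defer $X$ and set $\lo(X)\gets t+1$\;
    }{
      execute $X$ and set $\hi(X)\gets t$\;
    }
  }
}
execute any remaining timepoints at time $H$, leaving $\lo$ and $\hi$ unchanged\;
\caption{Dispatching with one tie-breaking bit per level.}
\label{alg:dispatch}
\end{algorithm}

Weights depend on the scenario, but the tests use only what has been observed. This needs checking only for constraints that mention a contingent $V$. If $V$ has occurred, the weight is known. If it has not, then $\lo(a(V))+\omega_V>t$. In that case the test for (R1) is true, the test for (R2) reduces to $\lo(a(V))+u_V+b>t$, and the test for (D1) is false. So the algorithm is a strategy.

The dispatcher need not do work at all $H+1$ times. Between two consecutive executions or observations, the outcome of each test changes at most once, at a time that can be computed in advance. Polynomially many passes of the inner loop therefore suffice.

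We now compare the runs for two bit strings in the same scenario. Order the strings as binary numbers, with $\beta_L$ most significant.

\begin{lemma}
\label{lem:runs}
Let $\omega$ be typical, let $\beta<\beta'$, and let $i$ be the highest level at which they differ. Let $d(U,W)$ be the greatest weight of a possibly empty path from $U$ to $W$ in the graph of $N_{i-1}$ in $\omega$. Use primes for the run with $\beta'$. If the two runs are carried out side by side, then at every step
\begin{equation}
\label{eq:inv}
\lo(U)+d(U,W)\le\hi'(W)\qquad\text{for all }U,W\in X_e,
\end{equation}
and moreover $\lo\le\lo'$ and $\hi\le\hi'$.
\end{lemma}

\begin{proof}
We have $\beta_i=0$ and $\beta'_i=1$, and we call the two runs \textit{early} and \textit{late}. A step is a pair $(t,X)$ with $X\ne Z$, and a run that has already executed $X$ does nothing at that step. There is no positive cycle, so $d(U,U)=0$ and all other distances are attained by routes.

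The last assertion follows from \eqref{eq:inv}. If $U$ is pending in the late run, then $\hi'(U)=\infty$ and $\lo'(U)$ is as large as it can be at this step. If the late run executed $U$ at time $t$, then $\lo(U)\le t$ by \eqref{eq:inv}. So the early run did not defer $U$ at step $(t,U)$, and it executed $U$ no later than $t$.

We prove \eqref{eq:inv} by induction. Initially only $W=Z$ matters, and $d(U,Z)\le0$ because there is an edge of weight 0 from $Z$ to $U$. A step $(t,X)$ affects \eqref{eq:inv} only if the early run defers $X$ or the late run executes it. Below, all bounds are those just before the step.

\textit{Case 1: both happen.} From $\lo\le\lo'$ and $\hi\le\hi'$ we get $p'\le p$ and $q\le q'$. The two decisions give $p\le q$ and $q'\le p'$. So all four levels equal some $k$ with $\beta_k=1$ and $\beta'_k=0$, which forces $k<i$. Then $N_{i-1}$ has an edge from some $U$ to $X$ with $\lo(U)+w_1>t$, and an edge from $X$ to some $W$ with $t+w_2\ge\hi'(W)$. Together they contradict \eqref{eq:inv}, so this case does not arise.

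\textit{Case 2: the early run defers $X$, and the late run does not execute it.} Suppose that $t+1+d(X,W)>\hi'(W)$ for some $W$. Then $W$ has been executed in both runs, so $W\ne X$. Take a heaviest route $X=X_0,\dots,X_r=W$. For $j\ge1$, the induction hypothesis gives
$$t+1+s_j+d(X_j,W)>\hi'(W)\ge\lo(X_j)+d(X_j,W),$$
and hence $t+s_j\ge\lo(X_j)$. Let $X_k$ be the first timepoint on the route that the early run has executed. For $0<j<k$ we have $\lo(X_j)\ge t$, so $s_j\ge0$. Also $\hi(X_k)=\lo(X_k)\le t+\min(s_k,0)$. Lemma~\ref{lem:shortcut}(b), applied to the first $k$ edges, shows that $q\le i$.

Since the early run defers and $\beta_i=0$, it follows that $p<i$. So $N_{i-1}$ has an edge from some $U$ to $X$ with $\lo(U)+w\ge t+1$. Then $\lo(U)+d(U,W)\ge t+1+d(X,W)>\hi'(W)$, contrary to the induction hypothesis.

\textit{Case 3: the late run executes $X$, and the early run does not defer it.} Suppose that $\lo(U)+d(U,X)>t$ for some $U$. Since $\lo(X)\le t$, we have $U\ne X$. Take a heaviest route $U=X_0,\dots,X_r=X$ and put $h_j=\lo(U)+s_j$. Then $h_0\le\lo'(X_0)$ and $h_r>t=\lo'(X_r)$. Let $k<r$ be the last index with $h_k\le\lo'(X_k)$. For $j>k$, the induction hypothesis gives $\lo'(X_j)<h_j\le\hi'(X_j)$. So $X_j$ is pending in the late run, and $h_j\ge t+1$. Every prefix sum $h_j-h_k$ of the route from $X_k$ to $X$ is therefore at least $t+1-\lo'(X_k)\ge0$. Lemma~\ref{lem:shortcut}(a) shows that $p'\le i$.

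Since the late run executes $X$ and $\beta'_i=1$, it follows that $q'<i$. So $N_{i-1}$ has an edge from $X$ to some $W$ with $t+w\ge\hi'(W)$. Then $\lo(U)+d(U,W)>t+w\ge\hi'(W)$, again contrary to the induction hypothesis.
\end{proof}

\begin{lemma}
\label{lem:count}
In a typical scenario, Algorithm~\ref{alg:dispatch} violates a requirement for at most $n(H+1)$ of the $2^L$ bit strings.
\end{lemma}

\begin{proof}
List the strings in increasing order. By Lemma~\ref{lem:runs}, the final vectors $\lo$ increase coordinatewise along the list. Their coordinate sums are integers between 0 and $(n-1)(H+1)$. So all but at most $(n-1)(H+1)+1\le n(H+1)$ of the strings have a successor with the same final vector.

Consider such a string and its successor. The final vector determines the run, so $\hi'=\hi$. Since $R\subseteq N_{i-1}$ for every $i\ge1$, inequality \eqref{eq:inv} gives $\lo(U)+w\le\hi(W)$ for every edge of $R$ from $U$ to $W$ of weight $w$. The edges of weight $-H$ into $Z$ show that $\lo(U)\le H$ for all $U$. Hence every timepoint is executed in the main loop, and $\lo=\hi$. All requirements are therefore satisfied.
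\end{proof}

\subsubsection{The Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct $N_1,\dots,N_L$, draw $\beta$, and output Algorithm~\ref{alg:dispatch}. We have already bounded the running times. The expected risk is the probability of failure over the samples, the bits, and the scenario. By Lemmas~\ref{lem:typical} and~\ref{lem:count}, it is at most
\[
\frac\delta2+(nM)^{2L}\,\OPT+\frac{n(H+1)}{2^L}\le\delta+(nM)^{2L}\,\OPT.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:poly}
For every $c\ge1$ there is a $\kappa$ such that the following holds for tabulated PSTNs with $H\le n^c$. If $\OPT\le n^{-\kappa\log n}$, then a strategy of risk at most $n^{-c}$ can be found in polynomial time with probability at least $3/4$. Distinguishing $\OPT\le n^{-\kappa\log n}$ from $\OPT\ge2n^{-c}$ is in promise-BPP.
\end{corollary}

\begin{proof}
Take $\delta=n^{-c}/8$. Then $L=O(\log n)$ and $M=n^{O(1)}$, so for large $\kappa$ the expected risk is at most $2\delta$. Markov's inequality gives the first claim. For the second, estimate the risk of the output by simulation. It is never below $\OPT$.
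\end{proof}

Durations are often modeled by continuous distributions. These can be handled at the price of a tolerance, whose logarithm enters $L$.

\begin{corollary}
\label{cor:real}
Suppose that the durations are independent positive real random variables that can be sampled, and that the constants and the horizon are rational. Suppose that some measurable real-time strategy, whose decisions up to any time depend only on the observations up to that time, has risk $\varepsilon$. For any rational $\eta>0$, one can find a strategy whose expected probability of missing some requirement by more than $\eta$ is at most $\delta+(nL/\delta)^{O(L)}\varepsilon$, where $L=O(\log(n(1+H/\eta)/\delta))$. The running time is polynomial in $1/\delta$ and in the bit size of $\eta$, the network, and the rounded samples.
\end{corollary}

\begin{proof}
Measure time in units of $\eta/(n+1)$. Form an integer PSTN with durations $\lceil\omega_C\rceil$ and horizon $\lceil H\rceil+n$, in which each requirement $Q\ge P+c$ is relaxed to $Q\ge P+\lceil c\rceil-n$. A strategy for it can be run on the real durations. Each contingent timepoint then occurs less than one unit early, so a successful run misses each original requirement by at most $n+1$ units. By Theorem~\ref{thm:main}, it suffices to show that the integer network has $\OPT\le\varepsilon$.

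We simulate the real-time strategy with a lag $\lambda$, initially 0. When a rounded duration is observed, we draw a real duration from the corresponding conditional distribution. At integer time $t$, we advance the simulation toward time $t-\lambda$. If it executes a timepoint at a simulated time $x\le t-\lambda$, we execute that timepoint now and reset $\lambda$ to $t-x$. This never lowers $\lambda$, and it raises $\lambda$ by less than 1.

A duration that was activated with lag $\lambda_0\le\lambda$ has revealed by time $t$ whether it ends by simulated time $t-\lambda_0$. So the simulation always has the observations it needs. Every timepoint is delayed relative to the simulation by an amount in $[0,n)$. The relaxed requirements therefore hold whenever the simulated run succeeds.
\end{proof}

\section{Discussion and Conclusions}

Among the models compared in \cite{bw19}, the STNU is the only one whose dynamic controllability can be checked efficiently. Our results show how much of this advantage remains once durations have probabilities. For a modeler who needs an exact risk bound, none of it does. Deciding whether a 5\% risk is achievable is as hard as controlling a network with conditions and disjunctions. A polynomial-time method for this question must be incomplete unless P $=$ PSPACE. Unless NP $=$ PSPACE, so must any method whose positive answers have short, efficiently checkable certificates.

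When the plan has enough slack to make the optimal risk very small, simple constraints keep a real advantage. Theorem~\ref{thm:main} competes with all dynamic strategies, yet its output is only a polynomial list of ordinary constraints and waits together with $L$ bits. Lemma~\ref{lem:disj} shows that simple disjunctions rule out such a guarantee unless PSPACE $=$ BPP. The guarantee is in the spirit of robust algorithms for constraint satisfaction, which nearly satisfy any instance that is almost satisfiable \cite{zwick98}. Likewise, the counting in Lemma~\ref{lem:count} resembles the familiar rounding of a fractional cut at a random threshold. In our setting the object being rounded is a strategy over exponentially many histories, and the order of the observations depends on the scheduler's own decisions.

Our bounds do not meet. The hardness gap is a constant factor, while the loss in Theorem~\ref{thm:main} is quasi-polynomial even for polynomial horizons. That loss is too large to serve as a numerical certificate, so the risk of a computed strategy should be measured by simulation. We have not evaluated the dispatcher experimentally. The main open question is whether the loss can be made polynomial, or at least independent of the horizon. In addition, Lemma~\ref{lem:hard} uses a rare delay whose distribution is not unimodal, and we do not know whether PSPACE-hardness persists when all durations are uniform or normal.

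\end{document}
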